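\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sharp bounds on the number of linear feedback Nash equilibria\\
in scalar $N$-player linear quadratic dynamic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stabilising linear feedback Nash equilibria are counted for infinite-horizon,
discrete-time, linear quadratic games with $N$ players, scalar dynamics, positive
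input weights and state weights of arbitrary sign. Apart from one explicit
degenerate case, such a game is shown to have at most $2^N-1$ equilibria, and at
most $2^{N-m}$ if $m\ge1$ of the normalised state weights are smaller than $-1$.
The bounds are attained whenever the modulus of the open-loop pole exceeds an
explicit threshold, which is optimal for $N\ge2$. If no state weight is positive,
the exact number of equilibria is determined. Numerical examples accompany the
results.
\end{abstract}

\section{Introduction}\label{sec:intro}

When several decision makers steer one system towards different objectives, their
behaviour is commonly predicted by a feedback Nash equilibrium (FNE), see
\citet{BasarOlsder}. In infinite-horizon linear quadratic games this prediction
may be ambiguous, or unavailable, even if the state is scalar. It is therefore
natural to ask how many FNE a game can have. For scalar differential games with
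$N$ players, \citet{Engwerda2000} obtained the bound $2^N-1$, and state weights of
either sign are treated in \citet{Engwerda2016}. In discrete time, scalar
two-player games have been analysed by \citet{Nortmann2023} and
\citet{Salizzoni2025}, and at most three FNE occur in the settings considered
there. For $N$ players, \citet{Nortmann2025} represent the FNE as the intersections
of a horizontal line with $2^N$ curves. Provided that all normalised state weights
exceed $-1$, their Theorem~2 gives $2^N-1$ FNE when the open-loop pole $a$
satisfies $|a|\gg1$, as well as sufficient conditions for existence and uniqueness.
It neither quantifies $|a|\gg1$ nor bounds the number of FNE for general $a$.
\citet{Cavalagli2026} extend the representation to discounted games with positive
weights and obtain a threshold for symmetric games, under an assumption supported
by numerical evidence. They also quote $2^N-1$ as a general bound, referring to
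\citet{Nortmann2025} and to the number of curves. However, one curve may meet the
line several times, and a proof for general $N$ and $a$ does not appear to be
available.

The purpose of this note is to prove the bound for all $N$, all $a$ and all real
state weights, with the exception of one degenerate case in which there is a
continuum of FNE. If $m\ge1$ normalised weights lie below $-1$, the bound improves
to $2^{N-m}$. The condition $|a|\gg1$ is replaced by an explicit threshold, optimal
for $N\ge2$, existence is characterised, and an exact count is given for games
without positive state weights. The starting point is the representation of
\citet{Nortmann2025}. As in the continuous-time analysis of \citet{Engwerda2000},
the functions describing the curves are multiplied together. In discrete time the
products are not polynomials, so their zeros are counted by the argument principle.
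The main step is to do this on a sector of opening $\pi/2$, along whose edges the
functions have a monotonicity property irrespective of the signs of the weights.

Section~\ref{sec:prelim} introduces the game. In Section~\ref{sec:aux} the FNE are
related to zeros of holomorphic functions, and the number of these zeros is
bounded. The main result is stated and proved in Section~\ref{sec:main}.
Sections~\ref{sec:example} and~\ref{sec:conclusion} contain examples and closing
comments.

\section{Preliminaries}\label{sec:prelim}

Consider the scalar system
\begin{equation}\label{eq:sys}
x(k+1)=ax(k)+\sum_{i=1}^N b_iu_i(k),\qquad x(0)=x_0,
\end{equation}
with $a\in\R$ and $b_i\in\R\setminus\{0\}$, in which player $i$ seeks to minimise
\begin{equation}\label{eq:cost}
J_i=\sum_{k=0}^\infty\bigl(q_ix(k)^2+r_iu_i(k)^2\bigr),\qquad q_i\in\R,\quad r_i>0.
\end{equation}
The players use linear strategies $u_i=k_ix$. Let
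\[
\sigma_i=\frac{b_i^2q_i}{r_i},\qquad y_i=-b_ik_i,\qquad c=a-\sum_{i=1}^Ny_i
\]
denote the normalised state weights, the normalised gains and the closed-loop pole.

\begin{definition}\label{def:FNE}
The gains $(k_1,\dots,k_N)$ are \emph{admissible} if $|c|<1$. Admissible gains form
a \emph{FNE} if, for every $x_0$, no player $i$ can reduce $J_i$ by a change of
$k_i$ alone that preserves admissibility. For fixed $\sigma_1,\dots,\sigma_N$, the
number of FNE is denoted by $\nu(a)$.
\end{definition}

The following form of the coupled Riccati equations is valid for all real weights.

\begin{lemma}\label{le:char}
Admissible gains form a FNE if and only if the numbers
$P_i=(\sigma_i+y_i^2)/(1-c^2)$ satisfy
\begin{equation}\label{eq:char}
y_i=cP_i,\qquad P_i\ge-1,\qquad i=1,\dots,N.
\end{equation}
\end{lemma}

\begin{proof}
Summing \eqref{eq:cost} gives $J_i=r_iP_ix_0^2/b_i^2$. A deviation of player $i$
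replaces $(y_i,c)$ by $(y_i+\delta,c-\delta)$, with $|c-\delta|<1$. The resulting
change in $P_i$ has the sign of
\[
\sigma_i+(y_i+\delta)^2-P_i\bigl(1-(c-\delta)^2\bigr)
=2\delta(y_i-cP_i)+\delta^2(1+P_i).
\]
This is nonnegative on an open interval containing $\delta=0$ exactly when
\eqref{eq:char} holds.
\end{proof}

\begin{remark}
In \citet[Theorem~1]{Nortmann2025} the inequality in \eqref{eq:char} is strict.
Equality forces $\sigma_i=-1$, and player $i$ is then indifferent between all
admissible gains. The two conditions thus agree if no $\sigma_i$ equals $-1$.
\end{remark}

\section{Auxiliary functions and their zeros}\label{sec:aux}

The analysis uses two assumptions.

\begin{assumption}\label{as:order}
The players are labelled so that $\sigma_1\ge\dots\ge\sigma_N$.
\end{assumption}

\begin{assumption}\label{as:nondeg}
If $(\sigma_1,\dots,\sigma_N)=(0,\dots,0,-1)$, then $a\ne0$.
\end{assumption}

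\begin{remark}
Assumption~\ref{as:order} is a convention and is in force from now on.
Assumption~\ref{as:nondeg} is necessary for any finite bound. In the excluded case,
$y=(0,\dots,0,-c)$ satisfies \eqref{eq:char} for every $c\in(-1,1)$.
\end{remark}

Let $p$ be the number of players with $\sigma_i>0$ and $m$ the number with
$\sigma_i<-1$. Set $s_i=\sqrt{-\sigma_i}$ for $i>p$, and $S=\sum_{i>p}s_i$. A tuple
of ones is denoted by $\one$, the imaginary unit by $\jj$, and $[\,\cdot\,]$ equals
$1$ if the enclosed statement is true and $0$ otherwise. For $\tau\in\{-1,1\}^N$
define
\begin{equation}\label{eq:f}
f_\tau(\xi)=(N-1)\xi+\sqrt{\xi^2+1}+\sum_{i=1}^N\tau_i\sqrt{\xi^2-\sigma_i}
\end{equation}
on $I=\{\xi>0:\xi^2\ge\sigma_1\}$. Let $g=f_{-\one}$ and
\[
\mathcal T=\bigl\{\tau\in\{-1,1\}^N:\ \tau_i=1\text{ whenever }\sigma_i<-1\bigr\}.
\]
The next statement is the representation of \citet[Lemma~2]{Nortmann2025}, extended
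to all real weights.

\begin{lemma}\label{le:rep}
The FNE with $c>0$ are exactly those given by
\begin{equation}\label{eq:param}
c=\sqrt{\xi^2+1}-\xi,\qquad y_i=\xi+\tau_i\sqrt{\xi^2-\sigma_i},
\end{equation}
where $\xi\in I$, $\tau\in\mathcal T$ and $f_\tau(\xi)=a$. Two pairs $(\xi,\tau)$
and $(\xi',\tau')$ give the same FNE if and only if $\xi=\xi'$ and $\tau_i=\tau_i'$
whenever $\sigma_i\ne\xi^2$. If $n(a)$ is the number of FNE with $c>0$, then
\begin{equation}\label{eq:nu}
\nu(a)=n(a)+n(-a)+[a=0\text{ and }m=0].
\end{equation}
\end{lemma}

\begin{proof}
The first formula in \eqref{eq:param} is a decreasing bijection from $(0,\infty)$
to $(0,1)$, with inverse $\xi=(1/c-c)/2$. The equation $y_i=cP_i$ reads
$y_i^2-2\xi y_i+\sigma_i=0$. It has real solutions for all $i$ exactly when
$\xi\in I$, and these are given by \eqref{eq:param}. The condition $P_i\ge-1$ then
becomes
\[
c+y_i=\sqrt{\xi^2+1}+\tau_i\sqrt{\xi^2-\sigma_i}\ge0,
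\]
which holds for all $i$ exactly when $\tau\in\mathcal T$. Finally,
$f_\tau(\xi)=c+\sum_iy_i$. This proves the first two claims. Reversing the signs of
$a$, $c$ and all $y_i$ preserves \eqref{eq:char}, so there are $n(-a)$ FNE with
$c<0$. For $c=0$, \eqref{eq:char} means that $y=0$, hence $a=0$, and that
$\sigma_i\ge-1$ for all $i$.
\end{proof}

Write $\tau=(\theta,\rho)$, where $\theta$ consists of the first $p$ signs. The
remaining tuple $\rho$ is called the \emph{tail} of $\tau$. Either tuple may be
empty. Set $R_\rho=\sum_{i>p}\tau_is_i$. By Lemma~\ref{le:rep}, each FNE with $c>0$
has a well-defined tail. Let $n_\rho(a)$ be the number of those with tail $\rho$.

With principal square roots, \eqref{eq:f} is holomorphic in the half-plane
$\re\xi>0$, from which $(0,\sqrt{\sigma_1}]$ is removed if $p\ge1$. Values on the
imaginary axis are understood as limits. Note that
\begin{equation}\label{eq:der}
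f_\tau'(\xi)=N-1+\frac{\xi}{\sqrt{\xi^2+1}}
+\sum_{i=1}^N\tau_i\frac{\xi}{\sqrt{\xi^2-\sigma_i}}
\end{equation}
and that, uniformly for $\re\xi\ge0$,
\begin{equation}\label{eq:asym}
f_\tau(\xi)=2\,\#\{i:\tau_i=1\}\,\xi+O(1/|\xi|)\qquad\text{as }|\xi|\to\infty.
\end{equation}
Some properties on the real axis are collected first.

\begin{lemma}\label{le:real}
The functions \eqref{eq:f} have the following properties.
\begin{enumerate}[i.]
\item If $\tau=(\theta,\rho)\ne-\one$, then $f_\tau>1+R_\rho$ on $I$.
\item If $p=0$ and $\tau\ne-\one$, then $f_\tau$ increases strictly from $1+R_\tau$
to $\infty$ on $I=(0,\infty)$.
\item Let $m=0$ and regard
\[
\varphi(c)=c-\sum_{i>p}\Bigl(\sqrt{\xi^2+s_i^2}-\xi\Bigr),\qquad \xi=(1/c-c)/2,
\]
as a function of $c$. It extends to a continuous concave function on $[0,1]$, which
is linear if all $s_i\in\{0,1\}$ and strictly concave otherwise. Moreover,
\[
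\varphi(0)=0,\quad \varphi(1)=1-S,\quad \varphi'(0^+)=1-\sum_{i>p}s_i^2,\quad
\varphi'(1^-)=1-\#\{i:\sigma_i<0\},
\]
and $(1-S)c\le\varphi(c)\le c$. The difference $g-\varphi$ is zero if $p=0$, and is
positive and increasing in $c$ if $p\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
In \eqref{eq:param} one has $c>1-\xi$, $y_i\ge0$ for $i\le p$, and
$y_i\ge\tau_is_i$ for $i>p$. If $\tau_i=1$, the bound on $y_i$ can be raised by
$\xi$. Summing gives item~i.

If $p=0$, each quotient in \eqref{eq:der} lies in $(0,1]$. For $\tau\ne-\one$ at
most $N-1$ of them are subtracted, so $f_\tau'>0$. Together with \eqref{eq:asym},
this gives item~ii.

For item~iii, let $h_s(\xi)=\sqrt{\xi^2+s^2}-\xi$, so that $h_0=0$ and $h_1=c$. For
$s>0$ one has $h_s'<0$, and
\[
\frac{d}{d\xi}\log(-h_s')=-\frac1{\sqrt{\xi^2+s^2}}-\frac{\xi}{\xi^2+s^2}
\]
is strictly increasing in $s$. Hence, for $0<s<1$, the derivative
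$dh_s/dc=h_s'/h_1'$ is strictly decreasing in $\xi$, and so strictly increasing in
$c$. It tends to $s^2$ as $c\to0$ and to $1$ as $c\to1$, while $h_s$ tends to $0$
and $s$, respectively. The claims on $\varphi$ follow. Finally,
$g-\varphi=\sum_{i\le p}\sigma_i/(\xi+\sqrt{\xi^2-\sigma_i})$.
\end{proof}

If $p\ge1$, the functions $f_\tau$ with $\tau\neq-\one$ need not be monotone. All
functions with a common tail are therefore treated together, by means of
\[
\Phi_{\rho,a}(\xi)=\prod_{\theta\in\{-1,1\}^p}\bigl(f_{(\theta,\rho)}(\xi)-a\bigr).
\]
The product is even in each of the roots $\sqrt{\xi^2-\sigma_i}$, $i\le p$. It is
thus a real polynomial in $a$, $\sigma_1,\dots,\sigma_p$, $\xi$, $\sqrt{\xi^2+1}$
and $\sqrt{\xi^2+s_i^2}$, $i>p$. Consequently, $\Phi_{\rho,a}$ is holomorphic on
the whole half-plane $\re\xi>0$ and continuous on its closure. Let $Z_\rho(a)$ be
the number of its zeros in $(0,\infty)$, counted with multiplicity.

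\begin{lemma}\label{le:mult}
For every tail $\rho$ and every $a\in\R$, $n_\rho(a)\le Z_\rho(a)$.
\end{lemma}

\begin{proof}
Fix $\xi_0\in I$. Group together the factors of $\Phi_{\rho,a}$ whose signs differ
only at indices with $\sigma_i=\xi_0^2$. The product over each group is even in the
corresponding roots, and is therefore holomorphic near $\xi_0$. By
Lemma~\ref{le:rep}, distinct FNE with parameter $\xi_0$ and tail $\rho$ correspond
to distinct groups, and the product over each of these groups vanishes at $\xi_0$.
\end{proof}

The central estimate is the following.

\begin{lemma}\label{le:sector}
If the tail $\rho$ has an entry equal to $1$, then $Z_\rho(a)\le2^p$ for every
$a\in\R$.
\end{lemma}

\begin{proof}
Consider the sector $|\arg\xi|<\pi/4$, with edges $\xi=t\ee^{\pm\jj\pi/4}$,
$t\ge0$. By \eqref{eq:asym}, $\Phi_{\rho,a}\not\equiv0$. The images of the edges
under the functions $f_{(\theta,\rho)}$ have measure zero in $\mathbb C$. By
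Hurwitz's theorem, it is thus enough to show that $\Phi_{\rho,a'}$ has at most
$2^p$ zeros in the sector for every $a'\in\mathbb C$ outside these images.

Let $\xi\ne0$ lie on an edge and let $\sigma\in\R$. Since $\xi^2$ is imaginary,
$|\xi^2-\sigma|\ge|\xi^2|$. Moreover, $\xi$ and $\sqrt{\xi^2-\sigma}$ lie in the
same open quadrant. Hence
\[
0<\re\frac{\xi}{\sqrt{\xi^2-\sigma}}\le1 .
\]
At most $N-1$ entries of $(\theta,\rho)$ are negative, so \eqref{eq:der} yields
$\re f_{(\theta,\rho)}'>0$ on both edges. Define
\[
w_\theta^\pm(t)=f_{(\theta,\rho)}(t\ee^{\pm\jj\pi/4})-a',
\]
extended to $t=0$ by continuity. The derivative of
$\re\bigl(\ee^{\mp\jj\pi/4}w_\theta^\pm(t)\bigr)$ is
$\re f_{(\theta,\rho)}'(t\ee^{\pm\jj\pi/4})>0$, so this real part vanishes at most
once on $[0,\infty)$.

The curves $w_\theta^\pm$ avoid the origin. By \eqref{eq:asym}, they have
continuous arguments $\alpha_\theta^\pm(t)$ which tend to $\pm\pi/4$ as
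$t\to\infty$. The function $\alpha_\theta^\pm\mp\pi/4$ tends to zero and its cosine
vanishes at most once. It can therefore take neither both of the values
$\pi/2,3\pi/2$ nor both of $-\pi/2,-3\pi/2$. Thus
\begin{equation}\label{eq:angle}
|\alpha_\theta^\pm(0)\mp\pi/4|<3\pi/2 .
\end{equation}

As $t\to0$ along the two edges, $\sqrt{\xi^2-\sigma_i}$ tends to
$\pm\jj\sqrt{\sigma_i}$ for $i\le p$ and to $s_i$ for $i>p$. Hence
$w_\theta^+(0)=w_{-\theta}^-(0)$, and $\alpha_\theta^+(0)-\alpha_{-\theta}^-(0)$ is
a multiple of $2\pi$. By \eqref{eq:angle} it is less than $7\pi/2$, so it is at
most $2\pi$.

Now follow the lower edge outwards, a large circular arc, and the upper edge back
to the origin. By \eqref{eq:asym}, the argument of the factor
$f_{(\theta,\rho)}-a'$ changes by $\alpha_\theta^+(0)-\alpha_\theta^-(0)$ along
this contour. By the argument principle, the number of enclosed zeros of
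$\Phi_{\rho,a'}$ is
\[
\frac1{2\pi}\sum_\theta\bigl(\alpha_\theta^+(0)-\alpha_\theta^-(0)\bigr)
=\frac1{2\pi}\sum_\theta\bigl(\alpha_\theta^+(0)-\alpha_{-\theta}^-(0)\bigr)
\le2^p. \qedhere
\]
\end{proof}

\begin{remark}
The use of $\re f'>0$ is modelled on the Noshiro--Warschawski univalence criterion,
see \citet{Duren}. Here the inequality is used only on the boundary, since the
individual factors have branch points inside the sector.
\end{remark}

The remaining tail involves the function $g$ and requires a different contour.

\begin{lemma}\label{le:half}
Let $m=0$ and $p\ge1$, and let $\rho=-\one$, which is the empty tail if $p=N$. Then
$Z_\rho(a)\le2^{p+1}-1$ for every $a\in\R$, and $Z_\rho(a)\le2^p-1$ for $a>1$.
\end{lemma}

\begin{proof}
Write $z_+=\max\{z,0\}$. For $\eta\ge0$, the limit from the first quadrant is
$f_{(\theta,\rho)}(\jj\eta)=X(\eta)+\jj\bigl(Y(\eta)+T_\theta(\eta)\bigr)$, where
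\begin{align*}
X(\eta)&=\sqrt{(1-\eta^2)_+}-\sum_{i>p}\sqrt{(s_i^2-\eta^2)_+},\\
Y(\eta)&=(N-1)\eta+\sqrt{(\eta^2-1)_+}-\sum_{i>p}\sqrt{(\eta^2-s_i^2)_+},\\
T_\theta(\eta)&=\sum_{i\le p}\theta_i\sqrt{\eta^2+\sigma_i}.
\end{align*}
Since $p\ge1$, one has $Y\ge0$. Let $s\le1$ be the largest $s_i$, with $s=0$ if
$p=N$. The function $\sqrt{1-\eta^2}-\sqrt{s^2-\eta^2}$ is nondecreasing on
$[0,s]$, and hence so is $X$. On $[s,\infty)$, $X=\sqrt{(1-\eta^2)_+}$ is
nonincreasing. Moreover, $X\le1$.

The function $g$ is not constant, because $g'\to-\infty$ as
$\xi\downarrow\sqrt{\sigma_1}$. Together with \eqref{eq:asym}, this shows that
$\Phi_{\rho,a}\not\equiv0$. By Hurwitz's theorem, it suffices to bound the number
of zeros in $\re\xi>0$ after an arbitrarily small real perturbation of $a$ and
$\sigma_1$. First choose $a\ne0$ such that $X(\eta)=a$ has at most two solutions.
By the monotonicity of $X$ on the two intervals, this excludes only countably many
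values. Then choose $\sigma_1$ such that $Y+T_\theta\ne0$ at these solutions, for
all $\theta$. This is possible because $T_\theta$ is strictly monotone in
$\sigma_1$, while $X$ and $Y$ do not depend on it. Now $\Phi_{\rho,a}$ has no zero
on the imaginary axis.

Write $\Phi_{\rho,a}$ as the product of the $2^{p-1}$ functions
\[
\Psi_\theta=(f_{(\theta,\rho)}-a)(f_{(-\theta,\rho)}-a),\qquad\theta_1=1 .
\]
On the imaginary axis, $\Psi_\theta=(X-a+\jj Y)^2+T_\theta^2$, so that
\begin{equation}\label{eq:im}
\im\Psi_\theta(\jj\eta)=2\bigl(X(\eta)-a\bigr)Y(\eta).
\end{equation}
For large $L$, let $\beta_\theta$ be a continuous argument of $\Psi_\theta$ along
the path which runs from $L$ to $\jj L$ on a quarter circle and then down to $0$.
By \eqref{eq:asym}, $\Psi_\theta$ is asymptotic to a positive multiple of $\xi^2$
if $\theta\ne\one$, and to $-2pa\xi$ if $\theta=\one$. Take $\beta_\theta(L)=\pi$
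if $\theta=\one$ and $a>0$, and $\beta_\theta(L)=0$ otherwise. Then
$\beta_\theta(\jj L)$ is close to $\pi/2$, $\pi$ or $3\pi/2$, and so lies in
$(0,2\pi)$. By the argument principle and conjugate symmetry, the number of zeros
of $\Phi_{\rho,a}$ in the right half-disc of radius $L$ is
\begin{equation}\label{eq:halfcount}
\frac1\pi\sum_{\theta:\,\theta_1=1}\beta_\theta(0)-[a>0].
\end{equation}

Let $a>0$. As $\eta$ decreases from $L$ to $0$, \eqref{eq:im} is nonpositive,
nonnegative and nonpositive on three consecutive intervals, the last two of which
may be empty. By continuity, $\beta_\theta$ cannot exceed $2\pi$ on the first
interval, $3\pi$ on the second and $4\pi$ on the third. Hence \eqref{eq:halfcount}
is at most $2^{p+1}-1$. If $a>1$, only the first interval occurs, and
\eqref{eq:halfcount} is at most $2^p-1$.

Let $a<0$. Then \eqref{eq:im} is first nonnegative and then nonpositive. Thus
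$\beta_\theta\le\pi$ on the first interval and $\beta_\theta(0)\le2\pi$. Hence
\eqref{eq:halfcount} is at most $2^p\le2^{p+1}-1$.
\end{proof}

\section{Number, existence and uniqueness of FNE}\label{sec:main}

The estimates for the individual tails can now be combined. Let
\[
M=\begin{cases}2^N-1&\text{if }m=0,\\ 2^{N-m}&\text{if }m\ge1.\end{cases}
\]
If $\sigma_1>0$, define for $\lambda=(\tau_2,\dots,\tau_N)$ and $v\in\R$
\[
F_\lambda(v)=v+(N-1)\sqrt{v^2+\sigma_1}+\sqrt{v^2+\sigma_1+1}
+\sum_{i=2}^N\tau_i\sqrt{v^2+\sigma_1-\sigma_i}.
\]
This function joins $f_{(-1,\lambda)}$ and $f_{(1,\lambda)}$ through the
substitution $v=\tau_1\sqrt{\xi^2-\sigma_1}$. The function $F_\one$ is positive and
convex. Set
\[
a^\star=\begin{cases}1+S&\text{if }\sigma_1\le0,\\
\inf_{v\in\R}F_\one(v)&\text{if }\sigma_1>0.\end{cases}
\]

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:order} and~\ref{as:nondeg} hold for the game
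\eqref{eq:sys}, \eqref{eq:cost}.
\begin{enumerate}[i.]
\item The game has at most $M$ FNE. In particular, $\nu(a)\le2^N-1$.

\item If $|a|>a^\star$, then $\nu(a)=M$. If $N\ge2$ and $|a|=a^\star$, then
$\nu(a)<M$.

\item If $\sigma_1\le0$, then
\begin{equation}\label{eq:exact}
\nu(a)=E(a)+\sum_{\tau\in\mathcal T\setminus\{-\one\}}
\bigl([a>1+R_\tau]+[-a>1+R_\tau]\bigr).
\end{equation}
Here $E(a)=0$ if $m\ge1$. If $\sum_is_i^2<1$ and at least two $s_i$ are positive,
then
\[
E(a)=[\,|a|<S-1\,]+[\,|a|\le\gamma\,]+[\,1-S<|a|<\gamma\,],\qquad
\gamma=\max_{[0,1]}\varphi .
\]
In all other cases, $E(a)=[\,|a|<|1-S|\,]$.

\item Let $\sigma_1>0$. If $m=0$, a FNE exists for every $a$. If $m\ge1$, a FNE
exists if and only if $|a|\ge\min_If_{\tau^0}$, where $\tau^0_i=1$ exactly when
$\sigma_i<-1$.

\item If $|a|<1-S$, then $\nu(a)=1$.

\item Let $\sigma_1>0$ and $m=0$. Then $\nu(a)=1$ for all $a$ in a neighbourhood of
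$0$ if and only if $g>0$ on $I$.

\item For every $N$, each of the integers $0,1,\dots,2^N-1$ is the number of FNE of
some $N$-player game with $-1<\sigma_i\le0$ for all $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:nu}, $\nu$ is even, so let $a\ge0$ throughout.

\medskip\noindent\emph{Item i.}
If the tail $\rho$ has an entry equal to $1$, then Lemmas~\ref{le:real}.i,
\ref{le:mult} and~\ref{le:sector} give
\begin{equation}\label{eq:tail}
n_\rho(b)\le2^p\,[b>1+R_\rho]\qquad\text{for all }b\in\R .
\end{equation}

Suppose first that $m\ge1$. The elements of $\mathcal T$ have $2^{N-p-m}$ different
tails, and \eqref{eq:tail} applies to all of them. Let $\rho'$ be obtained from
$\rho$ by reversing the entries with $\sigma_i\ge-1$. Then $R_\rho+R_{\rho'}>0$, so
$a>1+R_\rho$ and $-a>1+R_{\rho'}$ cannot both hold. Thus
$n_\rho(a)+n_{\rho'}(-a)\le2^p$, and summing over $\rho$ gives $\nu(a)\le2^{N-m}$.

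Suppose next that $p=N$. By Lemma~\ref{le:real}, $f_\tau>1$ for $\tau\ne-\one$, and
$g$ is positive and strictly increasing in $c$. Hence $n(-a)=0$, and $\nu(a)\le1$
for $a\le1$. For $a>1$, Lemmas~\ref{le:mult} and~\ref{le:half} give
$\nu(a)\le2^N-1$.

It remains to treat $m=0$ and $p<N$. Call a tail \emph{mixed} if it contains both
signs. Let $d$ be the number of mixed tails with $|a-R_\rho|\le1$, and let
\[
E=n_{-\one}(a)+n_{-\one}(-a)+[a=0].
\]
By \eqref{eq:tail}, each of the $2^{N-p}-2$ mixed tails satisfies
\[
n_\rho(a)+n_{-\rho}(-a)\le2^p\,[\,|a-R_\rho|>1\,],
\]
and $n_\one(a)+n_\one(-a)\le2^p[a>1+S]$. Therefore
\[
\nu(a)\le2^N-2^p\bigl(2+d-[a>1+S]\bigr)+E,
\]
and it suffices to prove that
\begin{equation}\label{eq:goal}
E<2^p\bigl(2+d-[a>1+S]\bigr).
\end{equation}

Observe first that
\begin{equation}\label{eq:noneg}
n_{-\one}(-a)=0\qquad\text{if }a\ge S-1 .
\end{equation}
Indeed, in this case $-a\le\min\{0,1-S\}$. By Lemma~\ref{le:real}, every $f_\tau$
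with $\tau\ne-\one$ exceeds $1-S$, and
\[
g\ge\varphi(c)\ge(1-S)c\ge\min\{0,1-S\}\ge-a .
\]
Since $0<c<1$, equality throughout requires $p=0$, all $s_i\in\{0,1\}$, $S=1$ and
$a=0$. This is excluded by Assumption~\ref{as:nondeg}. Three cases are now
distinguished.

\emph{Case 1: $a>1+S$.} By \eqref{eq:noneg}, $E=n_{-\one}(a)$. If $p\ge1$, then
$E\le2^p-1$ by Lemma~\ref{le:half}. If $p=0$, then $E=0$, because $g=\varphi<1$.
Thus \eqref{eq:goal} holds.

\emph{Case 2: $S-1\le a\le1+S$.} If $a=0$, then $E=1$ by \eqref{eq:noneg}.
Otherwise $E=n_{-\one}(a)$, which for $p\ge1$ is at most $2^{p+1}-1$ by
Lemma~\ref{le:half}. In both situations \eqref{eq:goal} holds. If $p=0$ and $a>0$,
then $E$ counts the solutions of $\varphi(c)=a$ in $(0,1)$, so $E\le2$. It must be
shown that $d\ge1$ when $E=2$. In that event $a<1$ and $\varphi'(1^-)<0$, whence
$N\ge2$. Since $1\ge s_N\ge\dots\ge s_1\ge0$, the alternating tail satisfies
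\[
R_\rho=s_N-s_{N-1}+s_{N-2}-\dots\in[0,1].
\]
It is mixed and $|a-R_\rho|\le1$, as required.

\emph{Case 3: $a<S-1$.} Starting from $\rho=-\one$, change the entries to $1$ one
at a time, from left to right. Then $R_\rho$ moves from $-S<a-1$ to $S>a+1$ in
steps of at most $2$. Hence some intermediate tail satisfies $|a-R_\rho|\le1$. This
tail is mixed and begins with $1$. Proceeding from right to left gives another one,
which begins with $-1$. Thus $d\ge2$, and it suffices to show $E\le2^{p+2}-1$. For
$p\ge1$, Lemma~\ref{le:half} gives $E\le2(2^{p+1}-1)+1$. For $p=0$, the function
$\varphi$ vanishes at $0$ and is either strictly concave or linear with negative
slope. On $(0,1)$ it takes each positive value at most twice and each nonpositive
value at most once, so $E\le3$. This completes the proof of item~i.

\medskip\noindent\emph{Item ii.}
Let $\sigma_1\le0$ and $a\ge1+S$. All $f_\tau$ exceed $-S$, so $n(-a)=0$, and
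$g<1$. By Lemma~\ref{le:real}.ii, $\nu(a)$ is the number of
$\tau\in\mathcal T\setminus\{-\one\}$ with $1+R_\tau<a$. All $M$ of these tuples
qualify if $a>1+S$, whereas $\tau=\one$ does not if $a=1+S$.

Let $\sigma_1>0$ and $a>a^\star$, and choose $v_0$ with $F_\one(v_0)<a$. Then
$F_\lambda(v_0)<a$ for every $\lambda$. By \eqref{eq:asym}, $F_\lambda(v)\to\infty$
as $v\to\pm\infty$, except that $F_{-\one}(v)\to0$ as $v\to-\infty$. Hence
$F_\lambda=a$ has at least two solutions if $\lambda\ne-\one$, and at least one if
$\lambda=-\one$. The $2^{N-1-m}$ tuples $\lambda$ permitted by $\mathcal T$ thus
yield at least $M$ pairs $(v,\lambda)$. By Lemma~\ref{le:rep}, distinct pairs give
distinct FNE unless $v=0$ and $\sigma_2=\sigma_1$. However, if
$\sigma_2=\sigma_1$, then $F_\one$ is minimal at $0$, because $v+|v|\ge0$. In that
case $F_\lambda(0)\le a^\star<a$, so $v=0$ is not a solution. Therefore
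$\nu(a)\ge M$, and item~i gives equality.

Let $\sigma_1>0$, $N\ge2$ and $a=a^\star$. The infimum of $F_\one$ is attained at
some $v_0$, so $a>1+S$ by Lemma~\ref{le:real}.i. Thus $n(-a)=0$, and
Lemmas~\ref{le:mult}--\ref{le:half} give
\[
\nu(a)=\sum_\rho n_\rho(a)\le\sum_\rho Z_\rho(a)\le M,
\]
where $\rho$ runs over the tails occurring in $\mathcal T$. The first inequality is
strict if the FNE associated with $v_0$ accounts for a multiple zero in the proof
of Lemma~\ref{le:mult}. If $\sigma_1>\sigma_2$, then $F_\one$ is differentiable
with $F_\one'(0)=1$. Hence $v_0\ne0$ and $F_\one'(v_0)=0$, so the corresponding
factor $f_\tau-a$ has a multiple zero. If $\sigma_1=\sigma_2$, take $v_0=0$. The
corresponding group has at least four factors, each of which is
$O(|\xi-\sqrt{\sigma_1}|^{1/2})$, so their product has a multiple zero. Hence
$\nu(a^\star)<M$.

\medskip\noindent\emph{Item iii.}
By Lemmas~\ref{le:rep} and~\ref{le:real}.ii, the sum in \eqref{eq:exact} counts the
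FNE with $c\ne0$ and $\tau\ne-\one$. If $m\ge1$, there are no others. If $m=0$,
extend $\varphi$ to an odd function. The remaining FNE then correspond to the
solutions $c\in(-1,1)$ of $\varphi(c)=a$, which are counted by means of
Lemma~\ref{le:real}.iii.

If $\sum_is_i^2<1$ and at least two $s_i$ are positive, then $\varphi$ is strictly
concave on $[0,1]$, with $\varphi'(0^+)>0>\varphi'(1^-)$. As $c$ runs from $-1$ to
$1$, $\varphi$ therefore decreases from $S-1$ to $-\gamma$, increases to $\gamma$,
and decreases to $1-S$. These three pieces give the three terms of $E(a)$.
Otherwise $\varphi'(0^+)\le0$ or $\varphi'(1^-)\ge0$, so $\varphi$ is strictly
monotone or identically zero. In the first case its range on $(-1,1)$ is
$(-|1-S|,|1-S|)$. In the second case $S=1$, and $a\ne0$ by
Assumption~\ref{as:nondeg}, so there is no solution.

\medskip\noindent\emph{Item iv.}
If $m=0$, then $F_{-\one}$ takes every positive value, and $y=0$ is a FNE for
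$a=0$. If $m\ge1$, then $f_\tau\ge f_{\tau^0}$ for all $\tau\in\mathcal T$, and the
range of $f_{\tau^0}$ is $[\min_If_{\tau^0},\infty)$. The claim follows from
\eqref{eq:nu}.

\medskip\noindent\emph{Item v.}
Here $S<1$, so $m=0$. By Lemma~\ref{le:real}, $f_\tau>1-S>a$ for $\tau\ne-\one$,
and $g>0$. For $a=0$ the only FNE is therefore $y=0$. For $a>0$ the FNE correspond
to the solutions of $g=a$. One exists, by item~iv if $p\ge1$ and by continuity of
$\varphi$ if $p=0$. Suppose that there are two, with poles $c_1<c_2$. Then
$\varphi(c_2)\le a<\varphi(1)$, so concavity gives $\varphi(c_1)<\varphi(c_2)$. As
$g-\varphi$ is nondecreasing in $c$, the two values of $g$ differ, which is a
contradiction.

\medskip\noindent\emph{Item vi.}
If $g(\xi)\le0$ for some $\xi\in I$, then $F_{-\one}$ has a zero, and $\nu(0)\ge3$
by \eqref{eq:nu}. Conversely, let $g>0$ on the closed half-line $I$. Each $f_\tau$
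with $\tau\ne-\one$ is at least $g$ and tends to infinity, so it has a positive
lower bound. For large $\xi$, $g$ is a nonconstant convergent power series in
$1/\xi$, and hence decreases strictly to zero. On the remaining compact part of $I$
it has a positive minimum. Thus $n(a)=1$ for small $a>0$ and $n(-a)=0$ for $a\ge0$,
and \eqref{eq:nu} gives $\nu=1$ near $0$.

\medskip\noindent\emph{Item vii.}
By item~iii, the game with all $\sigma_i=0$ has $\nu(1)=0$ and $\nu(0)=1$. This
settles $N=1$. For $N\ge2$, take $s_i=2^{i-N-1}$. Then $S<1$, $\sum_is_i^2<1$,
$\gamma>1-S$, and the numbers $R_\tau$ are pairwise distinct. For $a\ge0$,
\eqref{eq:exact} becomes
\[
\nu(a)=1+\sum_{\tau\in\{-1,1\}^N}[a>1+R_\tau]-[a\ge\gamma]-[a>\gamma].
\]
This step function starts at $1$ and ends at $2^N-1$, and all its upward steps have
size one. It therefore takes every intermediate integer value.
\end{proof}

\begin{remark}
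Theorem~\ref{th:main} relates to \citet[Theorem~2]{Nortmann2025}, which assumes
$\sigma_N>-1$, as follows. Items~i and~vii have no counterpart there, and item~ii
makes their first item quantitative. Their sixth and seventh items concern special
cases of item~iii. For $\sigma_N>-1$, the first assertion of item~iv is their
second item. Item~v reduces to their fourth item when $S=0$, and item~vi replaces
the sufficient condition of their fifth item by one that is also necessary. If
$N\ge2$ and all $\sigma_i$ equal $\sigma>0$, then
$a^\star=(N-1)\sqrt\sigma+\sqrt{\sigma+1}$. This value appears in
\citet[Theorem~4.3]{Cavalagli2026}, where it is derived under their
Assumption~4.2.
\end{remark}

\begin{remark}
Although the threshold $a^\star$ is easy to compute, evaluating $\nu(a)$ is
NP-hard. Given positive integers $w_1\le\dots\le w_N$ with sum $W$, let
$b_i=r_i=1$ and $q_i=-(w_i/2W)^2$. If $z$ is the number of sign tuples with
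$\sum_i\tau_iw_i=0$, then \eqref{eq:exact} gives $\nu(1)=2^{N-1}-1-z/2$. Deciding
whether $z>0$ is the NP-complete partition problem \citep{Karp}.
\end{remark}

\section{Example}\label{sec:example}

Let $N=3$ and $b_i=r_i=1$, so that $\sigma_i=q_i$. Consider first the two games of
\citet[Section~5]{Nortmann2025}, for which seven FNE are found there at $a=-5$.
Minimising $F_\one$ gives $a^\star\approx2.187$ for $q=(0.1,0.05,0)$ and
$a^\star\approx3.575$ for $q=(0.1,-0.8,-0.9)$. By items~i and~ii of
Theorem~\ref{th:main}, each game has exactly seven FNE for $|a|>a^\star$, fewer at
$|a|=a^\star$, and never more than seven. In the first game
$F_\one(0)\approx2.221$ and the minimiser of $F_\one$ is negative. For $a=2.2$, the
single tuple $\tau=(-1,1,1)$ therefore yields two FNE, which shows why item~i does
not follow by counting sign tuples.

Consider next $q=(-0.01,-0.04,-0.16)$. Then $(s_1,s_2,s_3)=(0.1,0.2,0.4)$, $S=0.7$,
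$a^\star=1.7$ and $\gamma\approx0.470$. The counts given by \eqref{eq:exact} are
listed in Table~\ref{tab:count}. All values from $0$ to $7$ occur. In particular,
there is no FNE for $\gamma<|a|\le0.5$, although the system is then open-loop
stable.

\begin{table}[ht]
\centering
\begin{tabular}{cc@{\qquad\qquad}cc}
\toprule
$|a|$&$\nu(a)$&$|a|$&$\nu(a)$\\
\midrule
$[0,0.3]$&1&$(0.9,1.1]$&3\\
$(0.3,\gamma)$&2&$(1.1,1.3]$&4\\
$\gamma$&1&$(1.3,1.5]$&5\\
$(\gamma,0.5]$&0&$(1.5,1.7]$&6\\
$(0.5,0.7]$&1&$(1.7,\infty)$&7\\
$(0.7,0.9]$&2&&\\
\bottomrule
\end{tabular}
\caption{Number of FNE for $q=(-0.01,-0.04,-0.16)$.}
\label{tab:count}
\end{table}

\section{Conclusion}\label{sec:conclusion}

Outside one degenerate case, the largest number of stabilising linear FNE of a
scalar, discrete-time, linear quadratic game has been determined for every choice
of the state weights. For $N\ge2$, so has the least threshold on $|a|$ beyond which
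this number is always attained. Existence has been characterised, and the FNE have
been counted exactly when no state weight is positive. For games with a positive
state weight, a comparable formula covering all $|a|\le a^\star$ is not obtained
here.

\begin{thebibliography}{9}

\bibitem[Ba\c{s}ar and Olsder(1998)]{BasarOlsder}
Ba\c{s}ar, T. and Olsder, G.~J. (1998).
\emph{Dynamic Noncooperative Game Theory}, 2nd edn. SIAM.

\bibitem[Cavalagli et~al.(2026)]{Cavalagli2026}
Cavalagli, C., Bemporad, A. and Zanon, M. (2026).
Characterization and computation of feedback Nash equilibria in scalar discounted
$N$-player linear quadratic games. arXiv:2606.13087.

\bibitem[Duren(1983)]{Duren}
Duren, P.~L. (1983). \emph{Univalent Functions}. Springer.

\bibitem[Engwerda(2000)]{Engwerda2000}
Engwerda, J.~C. (2000).
The solution set of the $N$-player scalar feedback Nash algebraic Riccati
equations. \emph{IEEE Transactions on Automatic Control} 45(12), 2363--2368.

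\bibitem[Engwerda(2016)]{Engwerda2016}
Engwerda, J.~C. (2016).
Properties of feedback Nash equilibria in scalar LQ differential games.
\emph{Automatica} 69, 364--374.

\bibitem[Karp(1972)]{Karp}
Karp, R.~M. (1972). Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, Plenum, 85--103.

\bibitem[Nortmann et~al.(2023)]{Nortmann2023}
Nortmann, B., Monti, A., Sassano, M. and Mylvaganam, T. (2023).
Feedback Nash equilibria for scalar two-player linear-quadratic discrete-time
dynamic games. \emph{IFAC-PapersOnLine} 56(2), 1772--1777.

\bibitem[Nortmann et~al.(2025)]{Nortmann2025}
Nortmann, B., Sassano, M. and Mylvaganam, T. (2025).
Feedback Nash equilibria for scalar $N$-player linear quadratic dynamic games.
\emph{Automatica} 174, 112133. Statements are cited from arXiv:2411.19377.

\bibitem[Salizzoni et~al.(2025)]{Salizzoni2025}
Salizzoni, G., Ouhamma, R. and Kamgarpour, M. (2025).
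Nash equilibria in scalar discrete-time linear quadratic games.
In \emph{2025 European Control Conference (ECC)}.

\end{thebibliography}

\end{document}
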